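\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\par\medskip}

\title{A Sharp Bound on the Number of Network Switches\\ in Bird Flocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chazelle used his bound on the $s$-energy to show that the communication network of $n$ flocking birds changes at most $n^{O(n)}$ times, given averaging weights over $O(\log n)$ bits and a hysteresis threshold $\eps\geq 2^{-\mathrm{poly}(n)}$. We prove a matching lower bound of $n^{\Omega(n)}$ for $\eps\leq 2^{-n^{a}}$ and any constant $a>1$, a range that includes the standard setting. The example is planar, deterministic, and noise-free. Its weights are a specially designed function of the current network, and the birds act as a counter with $\Omega(n)$ digits in base $n^{\Omega(1)}$. A variant achieves the same bound with identical birds following a local rule with one step of memory. The equal-neighbor rule is not covered.
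\end{abstract}

\section{Introduction}

The $s$-energy bounds the activity of an averaging system no matter how its network evolves~\cite{total,sharp,CK2}. The systems that attain the bound are run by an adversary, who picks a new graph at each step. In flocking there is no such adversary. Birds average their {\em velocities}, while the network is dictated by their {\em positions}. Two birds that meet tend to stay together, and two that part tend to stay apart. One might therefore suspect that the $s$-energy greatly overestimates how often a flocking network can change.

We show that it does not. The bound on the number of network switches went from $n^{O(n^3)}$ to $n^{O(n^2)}$ between the preprint and journal versions of~\cite{flock}, and then to $n^{O(n)}$ in~\cite{sharp}. We prove that the last bound is optimal, up to the constant in the exponent. We know of no published superpolynomial lower bound for this quantity. The tower-of-twos lower bound of~\cite{flock} concerns the convergence {\em time}, and comes from a few mergers separated by very long waits.

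A mechanical toy conveys the idea. A box slides on a line. It contains $k$ tracks of rapidly increasing lengths, each holding a loose hammer. A hammer that reaches the end of its track at relative speed $u$ rebounds at speed $u/q$, for some large $q$, and jolts the box by about $u/q$. The jolt sets the hammers on the shorter tracks in motion again, and they run down long before the first hammer strikes anew. With the right track lengths, each hammer bounces $m$ times during each flight of the next one, so the toy counts up to $(m+1)^k$. Our task is to build it out of birds. The main difficulty is that averaging is a form of friction: it makes birds stick, and we need them to bounce.

\paragraph{The flocking model.}
We use the model of~\cite{flock}, which descends from~\cite{CS,vicsek}. Bird $i$ has a position $x_i(t)$ and a velocity $v_i(t)$ in $\mathbb R^2$ or $\mathbb R^3$. The network $G_t$ joins any two birds at distance at most $R$; we choose the unit of length so that $R=5$. The model also has a {\em hysteresis} threshold $\eps\geq 0$: an edge of $G_{t-1}$ is kept in $G_t$ if its length has changed by less than $\eps$ in that step. For $t\geq 0$,
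\begin{equation}\label{model}
\begin{cases}
\ v_i(t+1)= v_i(t)+c_i(t)\sum_{j:\,(i,j)\in G_t}\bigl(v_j(t)-v_i(t)\bigr),\\[2pt]
\ x_i(t+1)=x_i(t)+v_i(t+1).
\end{cases}
\end{equation}
The {\em coefficients} $c_i(t)$ are positive rationals with $c_i(t)\deg_{G_t}(i)<1$, and they may change only when $G_t$ does. A {\em switch} is a time $t$ at which $G_t\neq G_{t-1}$.

\paragraph{The $s$-energy.}
We need one result from the literature. Let $z(t+1)=P(t)z(t)$, with $z(0)\in[0,1]^n$. Assume that each $P(t)$ is a stochastic matrix with positive diagonal, symmetric support, and nonzero entries at least $\rho\in(0,1/2]$. At time $t$, the union of the segments $[z_i(t),z_j(t)]$ with $P_{ij}(t)>0$ consists of disjoint intervals. The $s$-energy $\mathcal E(s)$ is the sum, over all $t$, of the $s$-th powers of their lengths. By~\cite[Theorem 1.1]{sharp},
\begin{equation}\label{energy}
\mathcal E(s)\leq (3/\rho s)^{n-1}\qquad (0<s\leq 1).
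\end{equation}

\paragraph{The results.}
Our main theorem is proved in \S\S\ref{sec:rattle}--\ref{sec:count}.

\begin{theorem}\label{main}
For any $k\geq 1$ and even $m\geq 2$, there exist a group of $n=13k+10$ birds in the plane, coefficients $c_i(t)=c_i(G_t)$ determined by the current network, and a threshold $\eps_0=(km)^{-O(km)}$ such that, for every $0\leq\eps\leq\eps_0$, the network switches at least $(m+1)^k$ times. The coefficients are rationals over $O(\log km)$ bits. The initial positions and velocities are rationals over $O(km\log km)$ bits, and the velocities lie in the unit square.
\end{theorem}

Fix a large enough absolute constant $c$. Let $N(n,\eps)$ be the maximum number of switches for $n$ birds in $\mathbb R^2$ or $\mathbb R^3$, with initial velocities in the unit cube and coefficients over $c\log n$ bits. We prove in \S\ref{sec:app}.A:

\begin{theorem}\label{tight}
For any constants $1<a\leq b$ and any $2^{-n^b}\leq\eps\leq 2^{-n^a}$, we have $N(n,\eps)=n^{\Theta(n)}$.
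\end{theorem}

This covers the threshold $\eps=n^{-\Theta(n^2)}$ used in~\cite{sharp}. The upper bound there is stated for general stochastic matrices supported on the network. In that wider class, the lower bound needs neither global information nor distinguished birds (\S\ref{sec:app}.B):

\begin{theorem}\label{local}
Theorem~\ref{main} remains true if the velocity update in~(\ref{model}) is replaced by $v(t+1)=P(t)v(t)$, with $P(t)$ stochastic, positive on the diagonal, and given by a suitable rule common to all birds. Under this rule, the positive weight that a bird gives to a neighbor depends only on its own degree and on whether their edge was present at the previous step.
\end{theorem}

A few comments on scope and on earlier work are in order.

\begin{enumerate}
\item
The weights are designed for the purpose. We prove nothing about the equal-neighbor rule $c_i=1/(\deg(i)+1)$ or about constant coefficients. For constant coefficients and a bounded number of flocks, Chazelle and Karntikoon~\cite{CK1} obtain polynomial bounds under a different tie-breaking rule. Our networks are forests of maximum degree~3 with $\Theta(n)$ components, and at any time all but four of the nonisolated birds have coefficient $1/8$.

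\item
Without hysteresis, the network can switch forever~\cite{flock}. The point of Theorem~\ref{main} is that the switches survive a threshold with only polynomially many bits.

\item
Restarting a subsystem at ever smaller scales is the idea behind the adversarial lower bounds in~\cite{total,sharp,CK2}. What is new here is that the birds' own motion schedules the restarts.

\item
We keep the birds very close to a configuration in which many pairs are exactly at the interaction distance. Burago and Ivanov~\cite{BI} used this device to produce exponentially many collisions among hard balls in $\mathbb R^3$; see~\cite{qiu} for the plane. Their collisions are elastic, and the rest of our construction is different.
\end{enumerate}

\section{Rattle Systems}\label{sec:rattle}

We first reduce flocking to a one-dimensional system of loose birds rattling in an almost rigid frame. Let $C$ be a large integer constant. The constants hidden in $O(\cdot)$ in the estimates below are absolute and independent of $C$. Put $n=13k+10$ and
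\begin{gather*}
q=C(km)^4,\quad H=q^{12},\quad \rho=\frac1{8H},\quad \kappa=1+\frac1{4k},\quad L=\frac{q^m}{\kappa},\quad \alpha_j=3k+2-2j,\\
\bar u=\rho^{3n},\quad \sigma=\frac{\bar u}{q^{(m+1)k}},\quad \xi=\frac{\sigma}{H^2},\quad \theta=\frac1{q^{km+1}},\quad T^*=\frac{q^{(k+1)m+1}}{\bar u},\quad \eps_0=\frac{\theta\xi}{T^*}.
\end{gather*}
Hammers will strike at speeds between $\sigma$ and $\bar u$, and speeds of order $\xi$ will be negligible. Note that $\eps_0=q^{-O(km)}$. We assume that $\eps\leq\eps_0$, and all our claims concern times up to $T^*$.

Each bird has a {\em site} in the plane. The {\em frame} consists of the birds with sites $(4i,\pm5)$, for $0\leq i\leq 6k+2$, and $(16k+8,\pm1)$. The other $k+2$ birds are the {\em rattles}. They are the {\em helpers} $B$ and $A$, at $(0,0)$ and $(16k,0)$, and the {\em hammers} $j=1,\dots,k$, at $(16k+8+8j,0)$. The {\em box} is the frame together with the helpers. The frame birds directly above and below a rattle $a$ are its {\em walls} $a^+$ and $a^-$.

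The site of a rattle is at distance exactly 5 from those of its walls. Every other distance between sites differs from 5 by more than $1/2$. The pairs at distance less than 5 form an H-shaped tree on the frame:
$$
\begin{array}{ccccccccc}
B^+&-\cdots-&A^+&-\cdots-&\bullet&-\cdots-&1^+&-\cdots-&k^+\\[2pt]
B&&A&&\big|&&1&&k\\[2pt]
B^-&-\cdots-&A^-&-\cdots-&\bullet&-\cdots-&1^-&-\cdots-&k^-
\end{array}
$$

Rattle $a$ gets a track of length $\ell_a$, where $\ell_A=\ell_B=2$ and $\ell_j=\alpha_jL^j$. All motion is vertical. At time $t$, bird $i$ is displaced from its site by $\theta y_i(t)$, except that a wall $a^\pm$ is displaced by $\theta(y_{a^\pm}(t)\pm\ell_a/2)$. From now on, $v_i$ denotes the vertical velocity in units of $\theta$, so that $y_i(t)=y_i(t-1)+v_i(t)$. The distance from $a$ to $a^\pm$ is $5-\theta d_a^\pm$, where
$$
d_a^\pm=\pm(y_a-y_{a^\pm})-\ell_a/2 .
$$
We call $d_a^\pm$ the {\em depth} of $a$ in that wall and $-d_a^\pm$ its {\em clearance}. A rattle {\em touches} a wall if they are adjacent in the network, {\em lands} on it when that edge appears, and is {\em free} if it touches neither wall.

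At time 0, we set $y_i=0$ on the frame, $y_A=-y_B=1+\sigma$, and $y_j=\ell_j/2-(k+1)L^j$ for hammer~$j$. The hammers have velocity $\bar u$ and the box is at rest. These data have $O(km\log q)$ bits. Velocities remain in $[0,\bar u]$ forever. The next result uses the upper bound on the $s$-energy to keep the frame rigid.

\begin{theorem}\label{rigid}
Assume that the transition matrices are stochastic, are positive exactly on the diagonal and on the edges of the network, and have nonzero entries at least $\rho$.
\begin{itemize}
\item[(i)] The network consists of the H-shaped tree and of edges between rattles and their walls. A rattle touches a wall if its depth is at least $0$, and only if its depth is at least $-\xi$.
\item[(ii)] At any time, the values $y_i$ of the frame birds differ by at most $1/q$.
\item[(iii)] If the transition matrix stays the same for $1/(q\bar u)$ steps, then the velocities within each connected component end up differing by at most $\xi$.
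\end{itemize}
\end{theorem}

\proof
Assume that (i) holds before time $t$. The velocities of a connected component lie in a single one of the intervals that define the $s$-energy. Hence, by~(\ref{energy}) with $s=1$, the sum of $|v_i-v_j|$ over all times at which $i$ and $j$ share a component is at most $\bar u(3/\rho)^{n-1}\leq 1/4q$. Time $t$ adds at most $\bar u$. This gives (ii) at time $t$. It also shows that no depth exceeds $1/q$, since a rattle of nonnegative depth is adjacent to its wall. Up to a common translation, every bird is thus within $\theta(1+\max_a\ell_a)<1/10$ of its site, so only the edges between rattles and their walls can vary. If a rattle touches a wall at depth $d(t)$, then
\begin{equation}\label{hyst}
\text{either } d(t)\geq 0,\quad\text{or it touched that wall at time $t-1$ and } d(t)>d(t-1)-\xi/T^* .
\end{equation}
This gives (i). On a connected component, the entries of the $n$-th power of the matrix are at least $\rho^n$, so the range of velocities shrinks by a factor of $1-\rho^n$ every $n$ steps. After $1/(q\bar u)$ steps it is at most $\bar u\exp(-\rho^{-n})\leq\xi$, which proves (iii).
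\proofend

By (ii), the two clearances of a rattle $a$ add up to $\ell_a$ to within $1/q$, so it never touches both walls. Let $V(t)$ be the mean velocity of the frame birds, and call $v_a-V$ the {\em relative velocity} of $a$. Over any time interval, $d_a^\pm$ changes by $\pm\sum_t(v_a(t)-V(t))$, up to an error of at most $2/q$.

\section{Making a Bird Bounce}\label{sec:bounce}

Write $c_i=1/(8M_i)$ and call $M_i$ the {\em mass} of bird $i$. In one step, an edge $(i,j)$ transfers $(v_i-v_j)/8$ units of momentum from $i$ to $j$. The total momentum $\sum_i M_iv_i$ is thus conserved while the masses stay fixed. Put $\phi=1/(4k+2)$, so that $\kappa=(1-\phi)/(1-2\phi)$. The network determines the masses through the rules below, in which $\pm$ stands for either side. Every mass not listed equals~1.\footnote{On networks that are not of the form given by Theorem~\ref{rigid}, or in which a rattle touches both walls, set $c_i=1/n$. They never arise.}

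\begin{itemize}
\item[I.] If exactly one hammer $h$ touches a wall $h^\pm$, and $B$ touches $B^\mp$, and $A$ does not touch $A^\mp$, then $M_h=q^6$, $M_{h^\pm}=(1-2\phi)q^7$, $M_A=H$, and $M_B=q^2$.
\item[II.] If $A$ and $B$ touch walls on the same side, then $M_A=M_B=H$.
\item[III.] If $B$ is free and $A$ touches $A^\pm$, then $B^\pm$ and the hammers have mass $H$.
\item[IV.] Otherwise, the wall touched by $B$, if any, has mass $H$.
\end{itemize}

For $u>0$, we say that the box is {\em ready for $u$} if all hammers are free and the following holds up to and including the next time a hammer lands: the velocities in the box differ by at most $\xi$, and
$$
0<d_A^+\leq q^4u,\qquad \sigma/q^2\leq d_B^-\leq qu .
$$
Readiness for $-u$ is the mirror image. A box that is ready for $u$ is ready for $\lambda u$, for any $\lambda\geq1$.

\begin{theorem}\label{bounce}
Suppose that the box is ready for $u$, where $|u|\geq\sigma$, and that a hammer then lands, with relative velocity $u$, on the wall toward which it is moving. Unless another hammer lands in the meantime, there follows a period of $O(kq/|u|)$ steps, called a {\em bounce}, during which $V$ stays within $3|u|/q$ of its value at the landing. At the end of the bounce:
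\begin{itemize}
\item[(i)] $V$ has changed by $(1+O(1/q))\,\kappa u/q$;
\item[(ii)] the hammer is free, its relative velocity is $-(1+O(1/q))\,u/q$, and its clearance from the wall it struck is between $1$ and $O(k)$;
\item[(iii)] the box is ready for $-u/4q$.
\end{itemize}
\end{theorem}

The proof follows the four rules in turn. Here is the plan for $u>0$.
\begin{itemize}
\item The hammer sticks to its upper wall and drags the frame upward. The heavy helper $A$ is left behind, and so retains the old velocity of the box.
\item When $A$ reaches its lower wall, it brings the hammer back to almost the old velocity. Now $B$ retains the new one. The depth of $B$ acts as a timer: $B$ comes loose only after the velocities have settled.
\item At that moment, the hammer and the wall $B^-$ become heavy. The wall pulls the frame upward and away from the hammer.
\item Finally, $B$ lands on its upper wall. The helpers have traded sides, as needed for a bounce in the opposite direction.
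\end{itemize}

We need some elementary estimates. We state them for an upper wall, with $d=d_a^+$ and an arbitrary time origin. Since $d(t)-d(t-1)=v_a(t)-v_{a^+}(t)$, a rattle $a$ that touches $a^+$ at time $t$ satisfies
\begin{equation}\label{step}
v_a(t+1)-v_a(t)=-c_a\bigl(d(t)-d(t-1)\bigr).
\end{equation}
If it does so at times $0,\dots,t-1$, with constant mass, then
\begin{equation}\label{depth}
d(t)=d(-1)+8M_a\bigl(v_a(0)-\tilde v\bigr),\qquad\text{where } \tilde v=(1-c_a)v_a(t)+c_av_{a^+}(t).
\end{equation}
For a lower wall, $v_a(0)-\tilde v$ is replaced by $\tilde v-v_a(0)$.

\begin{lemma}\label{stick}
Suppose that $a$ lands on $a^+$ at time $0$ with velocity $u>0$. As long as $M_a$ is constant and $|v_{a^+}|\leq u/8$, we have $u/2\leq d(t)\leq 9M_au$ for $t\geq1$.
\end{lemma}

\proof
We have $-9u/8\leq d(-1)<0\leq d(0)\leq 9u/8$. If $a$ touches the wall through time $t$, then~(\ref{step}) gives
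$d(t+1)=(1-c_a)d(t)+\bigl(u+c_ad(-1)-v_{a^+}(t+1)\bigr)$.
Since $c_a\leq1/8$, the last term lies in $[u/2,9u/8]$. The lemma follows by induction.
\proofend

\begin{lemma}\label{pull}
Suppose that, at times $0,\dots,t$, the masses are fixed and no rattle touches two different walls. Let $a$ be a rattle of mass $H$ that does not touch $a^-$ in that period, with $0<d(-1)\leq D$ and $\xi\leq D$.
\begin{itemize}
\item[(i)] For $\tau\leq t+1$, we have $H\bigl(v_a(\tau)-v_a(0)\bigr)\leq D/4$.
\item[(ii)] Let $o$ be a frame bird. Suppose that $\sum_z M_z|v_z(t+1)-v_z(0)|\leq D$, where $z$ runs over all birds other than $a$, $o$, and any rattle that touches $o$. Then
$$
-d(t)\ \geq\ \sum_{\tau=0}^t\bigl(v_o(\tau)-v_a(0)-D/H\bigr)-11nD .
$$
\end{itemize}
\end{lemma}

\proof
The rattle may leave and rejoin its wall. Split the times in $[0,\tau-1]$ at which it touches $a^+$ into maximal runs. By~(\ref{step}), it gains momentum $(d(t_1-1)-d(t_2))/8$ from a run $[t_1,t_2]$. We have $d(t_1-1)<0$ unless $t_1=0$, and $d(t_2)\geq-(t_2-t_1+1)\xi/T^*$ by~(\ref{hyst}). The total gain is at most $(D+\xi)/8$, which proves (i).

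Let $(i,i')$ be an edge of the frame on the path from $o$ to $a^+$, with $i$ nearer to $o$. Then $\frac18\sum_{\tau=0}^t(v_i(\tau)-v_{i'}(\tau))$ is the momentum gained by the birds beyond that edge, which is at most $D+D/4$. Adding up along the path gives $\sum_{\tau=0}^t(v_o(\tau)-v_{a^+}(\tau))\leq10nD$. Since $-d(t)=-d(-1)+\sum_{\tau=0}^t(v_{a^+}(\tau)-v_a(\tau))$, part (ii) follows from (i).
\proofend

\noindent{\em Proof of Theorem~\ref{bounce}.}
By symmetry, assume that $u>0$. Subtract a constant from all velocities so that $V=0$ at the landing. Let $h$ be the hammer; the other hammers play no role. Put
$$
W=\frac{u}{(1-2\phi)q}\in\Bigl[\frac uq,\frac{3u}{2q}\Bigr].
$$
We reset the clock to 0 at the start of each phase.

\bigskip\noindent
$\bullet$ {\em Phase I.}
Rule I applies, and $h^+$ has mass $M=q^6u/W$. All velocities lie in $[-\xi,u]$ and the total mass is at most $2H$. Conservation of momentum gives $Mv_{h^+}\leq q^6u+4H\xi$; hence $v_{h^+}\leq(1+1/q)W$. No other bird of the box is adjacent to $h$, so the same bound holds throughout the box. By Lemma~\ref{stick}, the hammer stays on its wall, with depth in $[u/2,9q^6u]$ for $t\geq 1$. By~(\ref{depth}), the depth of $B$ is at least $\sigma/q^2-16q^2\xi>0$. Rule I therefore remains in force until $A$ lands on $A^-$.

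We have $v_h(t+1)-2W\leq(1-1/8q^6)(v_h(t)-2W)$, so $v_h(t)\leq3W$ for $t\geq q^7$. Apply Lemma~\ref{pull} with $a=A$, $o=h^+$, and $D=q^4u$. The helper $A$ gains momentum at most $D/4$. The birds of the box other than $A$ and $h^+$ have total mass at most $2q^2$, and their velocities vary by at most $3W$, so the hypothesis of part (ii) holds. It follows that, for $t\geq q^7$,
$$
Mv_{h^+}(t)\geq q^6(u-3W)-2D-M\xi,\qquad\text{hence}\qquad v_{h^+}(t)=(1+O(1/q))W .
$$
The lemma now shows that $|v_A|\leq W/q$ and that, for $t\geq q^8$, the clearance of $A$ from $A^+$ is at least $tW/2>\xi$. Thus $A$ is free from time $q^8$ until it lands on $A^-$, which happens at a time between $1/3W$ and $6/W$.

By Theorem~\ref{rigid}(iii), the velocities of the frame, $B$, and $h$ are by then within $\xi$ of one another, and all equal $(1+O(1/q))W$. The depth of $B$ before the bounce was at most $qu\leq q^2W$. By~(\ref{depth}), it now lies in $[7q^2W,10q^2W]$.

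\bigskip\noindent
$\bullet$ {\em Phase II.}
Rule II applies. Let $v_{\min}=v_A(0)$, so that $|v_{\min}|\leq W/q$. For the rest of the bounce, all velocities lie in an interval of length at most $2W$ that starts at $v_{\min}$ and ends below $2W$. In particular, the velocity of a bird of mass $H$ changes by at most $W/H$ per step.

Consider the times $t\leq q^3$ in this phase. The velocities of $A$ and $B$ change by at most $W/q^9$. The depth of $A$ grows by at least $W/2$ in the first step and changes by an amount in $[-W/q^9,2W]$ in each later one. It therefore lies in $[W/3,3q^3W]$ for $t\geq1$. The hammer now has mass 1, so by~(\ref{depth}) its depth changes by at most $16W$ and remains in $[u/4,10q^6u]$. Only the release of $B$ can end the phase in that period.

The frame and $h$ have unit masses. Consider the random walk that moves to each neighbor with probability $1/8$ and stops at $A$ or $B$. Let $g(i)$ be the probability that the walk from $i$ stops at $B$. The network on these birds is a tree. The path from $A$ to $B$ has $4k+2$ edges, and everything off that path is attached to it through $A^-$. Hence
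$$
g(h)=g(A^-)=\phi,\qquad g(B^-)=1-\phi .
$$
With unit masses, the expected time to leave a subtree of $r$ vertices through its single outgoing edge is $8r$. The expected stopping time is thus at most $8n^2\leq q$, and the walk survives $q^2$ steps with probability at most $1/q$. Unrolling~(\ref{model}) backward in time along the walk gives
\begin{equation}\label{harm}
v_i(t)=g(i)W+O(W/q)\qquad(t\geq q^2).
\end{equation}
The depth of $B$ drops by at most $2W$ per step, so $B$ holds on for at least $3q^2$ steps. From time $q^2$ on, the depth drops by at least $\phi W/2$ per step, so $B$ comes loose within $O(kq^2)<q^3$ steps. The phase ends at that moment, with~(\ref{harm}) in force.

\bigskip\noindent
$\bullet$ {\em Phase III.}
Rule III gives mass $H$ to $B^-$ and $h$. The helper $A$ has mass 1 in this phase and the next, and $v_A(0)\leq v_{\min}+W/q^9$. By~(\ref{depth}), it stays on $A^-$ throughout both phases, with depth in $[W/4,4q^3W]$.

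Apply Lemma~\ref{pull} with $a=h$, $o=B^-$, and $D=10q^6u$. The momenta of the birds of unit mass change by at most $2nW\leq D$ in total. By part (i) and conservation of momentum, $v_{B^-}(t)\geq v_{B^-}(0)-2D/H$. Since $1-2\phi\geq 2/3$, part (ii) and~(\ref{harm}) show that the clearance of $h$ is at least
\begin{equation}\label{clear}
tW/2-11nD .
\end{equation}
This exceeds $\xi$ for $t\geq q^8$, so $h$ is free from then on. During the first $q^8$ steps, the velocities of $h$ and $B^-$ change by at most $W/q^4$. Afterward the first is constant and, by conservation of momentum, the second changes by at most $2nW/H$. Throughout the phase, therefore,
$$
v_h=\phi W+O(W/q),\qquad v_{B^-}=(1-\phi)W+O(W/q),\qquad v_B=W+O(W/q).
$$
The helper $B$ moves steadily away from $B^-$ and lands on $B^+$ at a time between $1.9/\phi W$ and $2.1/\phi W$. By Theorem~\ref{rigid}(iii), the whole frame then has velocity $(1-\phi)W+O(W/q)$. By~(\ref{clear}) and $\phi\leq1/6$, the clearance of $h$ from $h^+$ is then at least 3. It is $O(k)$ all along, so $h$ stays far from $h^-$.

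\bigskip\noindent
$\bullet$ {\em Phase IV.}
The helper $B$ lands with velocity $w=(1+O(k/q))\phi W$ relative to $B^+$. That wall has mass $H$, so its velocity changes by at most $2nW/H\leq w/8$. By Lemma~\ref{stick}, the depth of $B$ stays in $[w/2,9w]$ from the next step until a hammer lands. We declare the bounce over after $\lceil1/q\bar u\rceil$ steps, during which the clearance of $h$ changes by at most~1.

The velocities in the box now differ by at most $\xi$ and equal $(1-\phi)W+O(W/q)$. Since $(1-\phi)W=\kappa u/q$ and $(1-2\phi)W=u/q$, claims (i) and (ii) follow. Claim (iii) follows from
$$
0<d_A^-\leq4q^3W\leq q^4\,\frac u{4q},\qquad \frac{\sigma}{q^2}\leq\frac w2\leq d_B^+\leq9w\leq q\,\frac u{4q}.
$$
The four phases last $O(k/W)$ steps in all, and $|V|\leq2W\leq3u/q$ throughout.
\proofend

\section{Counting the Switches}\label{sec:count}

Theorem~\ref{bounce} holds only if bounces do not overlap, and it describes each of them only up to a relative error of $O(1/q)$. We need $(m+1)^k$ bounces, so these errors must not add up. Two features take care of this. First, the factors $\alpha_j$ decrease with $j$, which keeps the lower hammers far from their walls whenever a higher one lands. Second, a bounce almost erases the velocities of the lower hammers, so errors accumulate only along chains of length $O(km)$.

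Put $\gamma=q^{-1/2}$, and note that $k^2m\gamma\leq C^{-1/2}$. Write $x\approx_r x'$ if $e^{-r\gamma}\leq x/x'\leq e^{r\gamma}$. The walls {\em ahead} of and {\em behind} a hammer are defined by the sign of its relative velocity. For $0\leq j\leq k$, we say that {\em level $j$ is launched with velocity $u$} if the box is ready for $u/2$ and each hammer $l\leq j$ has relative velocity $\approx_1u$ and clearance ahead between $(j+1)L^l$ and $(\alpha_j-1)L^l$.

\begin{theorem}\label{counter}
Suppose that level $j$ is launched at time $0$ with velocity $u$, where $|u|\geq q^{(m+1)j}\sigma$. Put $T=L^jq^m/|u|$. The following holds up to time $(\alpha_j-1)T$, or up to the first landing of a hammer $l>j$ if that comes sooner.
\begin{itemize}
\item[(a)] $|V(t)-V(0)|\leq(10j+1)|u|/q$.
\item[(b)] There are $(m+1)^j-1$ bounces, all of them over by time $j\gamma T$. After that, the box is ready for~$u/2$.
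\item[(c)] Each hammer $l\leq j$ ends its last bounce with clearance $O(k)$ behind it, and from then on has relative velocity $\approx_{2mj+2}\mathrm{sign}(u)L^l/T$.
\end{itemize}
\end{theorem}

\proof
We first record a consequence of (b) and (c). At a time $t\geq j\gamma T$ in the stated range, the clearance behind hammer $l\leq j$ is $\bigl(t/T+O(k^2m\gamma)\bigr)L^l+O(k)$. It therefore lies in
\begin{equation}\label{where}
\bigl[(t/T-0.1)L^l,\ (t/T+0.1)L^l\bigr].
\end{equation}

We proceed by induction on $j$. For $j=0$, no hammer lands and $V$ varies by at most $\xi\leq|u|/q$. Let $j\geq1$, and put $\kappa_0=1$ and $\kappa_i=\kappa$ for $i>0$. We show that hammer $j$ makes flights $i=0,\dots,m$, separated by bounces. At the start of flight $i$, there is a number $w_i\approx_{2i}(-1/q)^iu$ such that:
\begin{itemize}
\item level $j-1$ is launched with velocity $\kappa_iw_i$;
\item hammer $j$ has relative velocity $\approx_1w_i$, clearance at least 1 behind, and clearance $\beta_iL^j$ ahead, where $j+1\leq\beta_0\leq\alpha_j-1$, and $\alpha_j-0.1\leq\beta_i\leq\alpha_j$ for $i>0$.
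\end{itemize}
For $i=0$, this holds with $w_0=u$. Assume that it holds for $i$.

\medskip\noindent
{\em The flight.} Since $|w_i|\geq|u|q^{-m}/2\geq 2q^{(m+1)(j-1)}\sigma$, the theorem applies to level $j-1$. Its time unit is
$$
T_i=\frac{L^{j-1}q^m}{\kappa_i|w_i|}=\frac{\kappa}{\kappa_i}\cdot\frac{L^j}{|w_i|},
$$
and it covers $(\alpha_{j-1}-1)T_i=(\alpha_j+1)T_i$ steps. By (a), the relative velocity of hammer $j$ remains $\approx_2w_i$. The hammer thus stays off the wall behind it and lands on the wall ahead after $\beta_i'T_i$ steps, where $|\beta_i'-\beta_i\kappa_i/\kappa|\leq0.1$. Because $(j+1)/\kappa\geq j+1/2$, we have
\begin{equation}\label{beta}
j+0.4\leq\beta_i'\leq\alpha_j+0.1 .
\end{equation}
The landing falls within the period covered by the induction hypothesis, and after the last bounce of level $j-1$.

\medskip\noindent
{\em The bounce, for $i<m$.} Hammer $j$ lands with relative velocity $w\approx_2w_i$, where $|w|\geq\sigma$. The box is ready for $\kappa_iw_i/2$, hence for $w$. Consider a hammer $l<j$ at that moment. By~(\ref{where}) and~(\ref{beta}), its clearance behind is between $(j+0.3)L^l$ and $(\alpha_j+0.2)L^l$. Since $\alpha_l\geq\alpha_j+2$, its clearance ahead is at least $L^l$. By (c), its relative speed is $O(|w|/L)=O(|w|/q^2)$.

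During the bounce of hammer $j$, hammer $l$ has relative speed $O(|w|/q)$ for $O(kq/|w|)$ steps. It moves by $O(k)<L/10$ and does not land, so Theorem~\ref{bounce} applies in full. Put $w_{i+1}=-w/q$. At the end of the bounce, hammer $j$ has relative velocity $(1+O(1/q))w_{i+1}$ and the required clearances. Each hammer $l<j$ has relative velocity $(1+O(1/q))\kappa w_{i+1}$. It has reversed direction, so the wall that was behind it is now ahead, at a clearance between $jL^l$ and $(\alpha_j+1)L^l=(\alpha_{j-1}-1)L^l$. The box is ready for $w_{i+1}/4$. Level $j-1$ is therefore launched with velocity $\kappa w_{i+1}$, as claimed.

\medskip\noindent
{\em The last flight.} We have $T_m\approx_{2m}T$ and $T_i=O(q^{i-m}T)$, so flight $m$ starts at time $O(kT/q)$. Hammer $j$ needs at least $(\alpha_j-0.2)T_m>(\alpha_j-1)T$ more steps to land. This flight thus lasts through the end of the period under study.

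The number of bounces is $m+(m+1)\bigl((m+1)^{j-1}-1\bigr)=(m+1)^j-1$. They are over by time $O(kT/q)+(j-1)\gamma T_m\leq j\gamma T$. Since $m$ is even, $w_m$ has the sign of $u$, so readiness for $\kappa w_m/2$ implies readiness for $u/2$. This proves (b). Claim (c) follows from $T_m\approx_{2m}T$, together with the induction hypothesis for $l<j$ and the identity $|w_m|=L^j/T_m$ for $l=j$. For (a), flight 0 changes $V$ by at most $(10j-9)|u|/q$. The other flights change it by $O(k|u|/q^2)$ in total, and the bounces of hammer $j$ by at most $4|u|/q$ in total.
\proofend

\noindent{\em Proof of Theorem~\ref{main}.}
In the initial state of \S\ref{sec:rattle}, level $k$ is launched with velocity $\bar u=q^{(m+1)k}\sigma$. The period covered by Theorem~\ref{counter} has length $(k+1)L^kq^m/\bar u\leq T^*$. It contains $(m+1)^k-1$ disjoint bounces. Each has at least two switches, the landing and the release of its hammer, for a total of at least $(m+1)^k$.
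\proofend

\section{Two Consequences}\label{sec:app}

\noindent{\bf A.}\
We prove Theorem~\ref{tight}. Lowering $a$ only widens the range of $\eps$, so we may assume that $a\leq2$. Apply Theorem~\ref{main} with $k=\lfloor(n-10)/13\rfloor$ and $m=2\lceil n^{(a-1)/2}\rceil$. Place any leftover birds at rest, far to the side and far from one another. Since $km=O(n^{3/2})$, the coefficients fit in $c\log n$ bits for an absolute constant $c$. For large $n$, we have $\log(1/\eps_0)=O(n^{(a+1)/2}\log n)\leq n^a$, so $\eps\leq\eps_0$ and
$$
N(n,\eps)\geq(m+1)^k=n^{\Omega(n)} .
$$

The upper bound is due to Chazelle~\cite{flock,sharp}; we recall the argument to cover our range of $\eps$. The nonzero weights are at least $n^{-c}$. If an edge of $G_t$ is missing from $G_{t+1}$, then the velocities of its endpoints at time $t+1$ differ by at least $\eps$. The velocities at time $t$ must then differ by at least $\eps/3$ across some edge of $G_t$, hence by at least $\eps/6$ in some coordinate. By~(\ref{energy}), this happens at most $3(6/\eps)^s(3n^c/s)^{n-1}$ times, which is $n^{O(n)}$ for $s=1/\log(6/\eps)$. Between two such steps, edges can only be added, so fewer than $n^2$ switches occur.
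\proofend

\bigskip\noindent{\bf B.}\
We prove Theorem~\ref{local}. Keep the construction of \S\ref{sec:rattle}, but set $\kappa=1$ and move the helpers far away, where they stay isolated. Let $f=12k+8$ be the size of the frame, and put $\omega=q^{-4}$. An edge is {\em new} at time $t>0$ if it is not in $G_{t-1}$. A bird gives a neighbor the weight
$$
\begin{cases}
\ \omega&\text{if their edge is not new,}\\
\ 1-q^{-2}&\text{if it is new and the bird has degree 1,}\\
\ f/q&\text{if it is new and the bird has degree more than 1,}
\end{cases}
$$
and keeps the remaining weight for itself. Theorem~\ref{rigid} applies as before. The box is now just the frame. Call it ready, for any velocity, if the hammers are free and its velocities differ by at most $\xi$. The proof of Theorem~\ref{counter} uses only Theorems~\ref{rigid} and~\ref{bounce} and the bounds $1\leq\kappa\leq1+1/4k$. It thus suffices to establish Theorem~\ref{bounce} for the new rule.

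Suppose that $h$ lands on $h^+$ at time 0 with velocity $u\geq\sigma$, and that $V(0)=0$. Its depth is then at most $2u$. At time 1, up to errors of $\xi$, the hammer has velocity $u/q^2$, its wall has velocity $fu/q$, and the rest of the frame is at rest. All edges now have weight $\omega$, so no velocity changes by more than $u/q^2$ between times 1 and $q$. As $f\geq20$, the depth drops by at least $10u/q$ per step. The hammer is therefore free by time $q$, with velocity $O(u/q^2)$.

Let $\Lambda$ be the Laplacian of the frame, let $Q=I-\omega\Lambda$, and let $e$ be the indicator vector of $h^+$. The hammer has acted on the frame with weight $\omega$ for at most $q$ steps. As long as it does not land again, the velocity vector of the frame at time $t\geq1$ is
$$
(fu/q)\,Q^{t-1}e+r(t),\qquad\text{with }\ \|r(t)\|_\infty\leq\xi+2q\omega u\leq u/q^2 .
$$
The matrix $Q$ is symmetric, stochastic, and positive semidefinite, so the diagonal entries of its powers are at least $1/f$. Hence $v_{h^+}\geq u/q-u/q^2$, and the clearance of the hammer keeps growing by at least $u/2q$ per step. The same formula shows that $V=u/q+O(u/q^2)$.

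Declare the bounce over at time $\lceil3q/u\rceil$. The clearance is then between 1 and $O(1)$, and the box is ready by Theorem~\ref{rigid}(iii). This proves Theorem~\ref{bounce} with $\kappa=1$.
\proofend

\end{document}
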